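# Beachcombing on Networks: One Partition for All Teams with a Common Walking Speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robots with walking speeds $w_i$ and searching speeds $s_i<w_i$ start at arbitrary vertices of a network whose edges may differ in how hard they are to search. Up to $f$ robots are faulty, so every point that needs searching must be searched by $f+1$ of them. The goal is to finish as early as possible.

We prove that if all robots walk at the same speed $w$, the network can be divided up before the team is known. Given only the network and the number $wT$, we compute a partition into districts in polynomial time. Every such team that can finish by time $T$ can also finish by time $O(T)$ with each robot visiting $O(1)$ districts. This holds whatever the size of the team, its starting positions, its searching speeds and the value of $f$.

We obtain a constant-factor approximation, for all networks and all $f$, whenever the walking speeds are within a constant factor of each other. For $f=0$ and walking speeds that differ by an arbitrary factor $\omega$, we obtain the ratio $O(\log\omega/\log\log\omega)$. This matches the integrality gap of the linear program we use.

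**Key words and phrases.** Approximation Algorithm, Faults, Mobile Robots, Network, Partition, Searching, Walking.

## 1 Introduction

In the Beachcombers' Problem of Czyzowicz, Gąsieniec, Georgiou, Kranakis and MacQuarrie [1], a team of robots inspects a domain. Each robot can either cross the domain quickly or search it slowly. The problem is solved exactly in [1] for a segment with all robots at one endpoint. That paper closes by asking about other topologies, other starting positions and faulty robots. We treat the three questions together, and we also let the terrain vary.

A schedule has to decide which parts of the domain belong on one route, and who takes each route. These decisions seem to depend on each other. Suppose that a few hard spots are scattered over easy terrain. If one short tour is cut into pieces, each hard spot may land in a different piece, although the team may have only one fast searcher. If every level of difficulty gets its own routes, the same ground may be walked once per level. The right compromise seems to depend on which robots are nearby.

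We show that for a common walking speed it does not, up to a constant factor. One partition is good for all teams at once, and what remains is an assignment problem with no routing in it.

### 1.1 Preliminaries

A *network* is a finite connected graph whose edges are segments of positive length. Each edge $e$ has a *difficulty* $\kappa_e\ge0$. A part of $e$ of length $\ell$ has *effort* $\kappa_e\ell$.

Robot $r_i$, $1\le i\le n$, starts at a vertex $o_i$. At any moment it either walks with speed at most $w_i$, or searches its current edge $e$ with speed at most $\min(w_i,s_i/\kappa_e)$. Edges of difficulty $0$ need not be searched. The model of [1] is a single edge of difficulty $1$. A faulty robot overlooks what it searches, and we do not know which robots are faulty.

**Definition 1 (Network Beachcombers' Problem).** Given a network, a team and an integer $0\le f<n$, find a schedule of minimum finishing time $T_{\rm opt}$ in which every point of every edge of positive difficulty is searched by at least $f+1$ different robots.

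All inputs are rational, and some edge has positive difficulty. We write $\omega=w_{\max}/w_{\min}$.

In a finite metric space with distance $d$, let $\mathrm{mst}(U)$ be the length of a minimum spanning tree of $U$, with $\mathrm{mst}(\emptyset)=0$. Let $c(U\mid R)$ be the least total length of edges, with ends in $U\cup R$, that connect every point of $U$ to $R$. For a function $q$ on points we write $q(U)=\sum_{u\in U}q_u$. Recall that $U$ lies on a path of length at most $2\,\mathrm{mst}(U)$. Also, the points of a path of length $\ell$ can be split into at most $\ell/\lambda+1$ paths of length at most $\lambda$.

We use three known tools.

*Orienteering* [2]. Given point weights, a point $v$ and a bound $\rho$, one can find in polynomial time a path from $v$ of length at most $\rho$ whose weight is at least one third of the largest possible.

*Steiner trees* [3]. If edge values $y_e\ge0$ sum to at least $1$ across every cut that separates a set of terminals, then the terminals lie on a tree of length at most $2\sum_e|e|\,y_e$.

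The third tool is the prize-collecting algorithm of Goemans and Williamson [3]. The Appendix derives the following form from their analysis.

**Lemma 1.** *Let $W$ be a finite metric space with positive weights $q$, let $\emptyset\ne R\subseteq W$ and let $\nu>0$. In polynomial time one can find a set $G$ with $R\subseteq G\subseteq W$, and numbers $0\le\xi_u\le q_u/\nu$ that vanish on $R$, such that*

- *(a) $\xi(U)\le c(U\mid R)$ for all $U\subseteq W$;*
- *(b) $\xi(G)\ge c(G\mid R)/2$;*
- *(c) $q(U)\le\nu\,c(U\mid G)$ for all $U\subseteq W\setminus G$.*

### 1.2 Related Work

Later work on beachcombing has concentrated on one-dimensional domains. The authors of [1] studied several sources on a line, where the problem becomes NP-hard [4]. Bampas, Czyzowicz, Ilcinkas and Klasing [5] settled the online conjecture of [1] and considered cycles. Exploration by unreliable single-speed robots is studied in [6].

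General networks appear in min-max vehicle routing. Constant ratios for identical vehicles come from cutting a tour or a tree into pieces, both for one depot [7] and for many [8]. Gørtz, Molinaro, Nagarajan and Ravi [9] obtained a constant ratio for vehicles that share a depot and each have one individual speed. Li [10] recently lowered it to 6. For more general heterogeneous fleets, a set-cover argument gives a ratio logarithmic in the number of clients [9].

If clients may have arbitrary lists of compatible vehicles, a logarithmic ratio is essentially unavoidable [11]. A constant is known for one depot when each task is open either to all vehicles or to one type [12]. We know of no published constant ratio for many depots and individual searching speeds on varying terrain, even with equal walking speeds and no faults.

Our partition is closest in spirit to the theorem of Goel and Post [13] that one tree is nearly optimal for all concave edge costs. Their guarantee concerns the total cost to a single sink. Ours has to hold for each robot separately, wherever the robots are placed.

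Several ingredients are borrowed. Our patches attach to earlier ones as in the greedy online Steiner algorithm [14], with radii chosen as in a Whitney decomposition. Lemma 5 is in the spirit of Jones's lower bound on the length of a curve [15]. Section 3 uses the rounding of Lenstra, Shmoys and Tardos [16], the sorted slots of Shmoys and Tardos [17], and McNaughton's wrap-around rule [18].

### 1.3 Outline and Results of the Paper

Section 2 constructs the districts and proves the main result, Theorem 1. It says that any fractional solution in which every robot serves only sites within distance $t$ of its start can be transferred to one fixed family of districts of length $t$. Each robot's walking load and searching load grow by only a constant factor.

Section 3 turns this into schedules. For every $f$ we get an $O(\omega)$-approximation, and for $\omega=1$ we get a partition that is independent of the team (Theorem 2). The substance lies in varying terrain: if all difficulties and all walking speeds are equal, cutting up a tour of the edges is enough.

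Section 4 gives the ratio $O(\log\omega/\log\log\omega)$ for arbitrary walking speeds and $f=0$ (Theorem 3), together with a matching integrality gap. Its proof uses Theorem 1 even when all difficulties equal $1$.

None of these ratios depends on the network, the number of robots or the searching speeds. The absolute constants are very large, and we do not optimize them.

## 2 Partitioning a Network into Districts

Fix a connected graph $H$ with positive edge lengths and shortest-path metric $d$. Fix also a set $V$ of vertices, called *sites*, with weights $q_u>0$, and a number $t>0$.

**Definition 2 (Fractional Cover).** A *fractional cover of range $t$* gives each of finitely many robots a vertex $o_i$, numbers $x_{iu}\ge0$ for the sites, and numbers $y_{ie}\ge0$ for the edges. We require that $\sum_i x_{iu}\ge1$ for every site $u$, that $x_{iu}=0$ if $d(o_i,u)>t$, and that

$$\sum_{e\text{ leaving }S}y_{ie}\ \ge\ x_{iu}\qquad\text{whenever } u\in S \text{ and } o_i\notin S. \tag{1}$$

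The *walking load* and the *searching load* of robot $r_i$ are

$$N_i=\max_u x_{iu}+\frac1t\sum_e|e|\,y_{ie},\qquad Q_i=\sum_u q_ux_{iu}.$$

In the constructions and proofs of this section we scale lengths so that $t=1$.

### 2.1 Growing Patches

We first divide the sites into small sets called *patches*. A patch begins as a short, heavy path. It then absorbs lighter sites around it, until either nothing is left nearby or the patch is provably expensive to cover.

**Lemma 2.** *Let $\rho>0$ and $v\in Y\subseteq W\subseteq V$. Suppose that $\mathrm{mst}(Y)\le\rho$ and that all of $W$ lies within $3\rho$ of $v$. In polynomial time one can find a set $Z$ with $Y\subseteq Z\subseteq W$ and a number $\nu\ge0$ such that*

- *(a) $\mathrm{mst}(Z)\le728\rho$;*
- *(b) $q(U)\le8\nu\,c(U\mid Z)$ for all $U\subseteq W\setminus Z$;*
- *(c) if $\nu>0$, then $\mathrm{mst}(U)+q(Z\setminus U)/\nu\ge37\rho$ for all $U\subseteq Z$.*

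*Proof.* Let $G_\nu$ be the set given by Lemma 1 for $R=\{v\}$. For $\nu=q(W)/\rho$, Lemma 1(b) gives $\mathrm{mst}(G_\nu)\le2\rho$. Starting there, halve $\nu$ until $\mathrm{mst}(G_\nu)>240\rho$ or $G_\nu=W$. By Lemma 1(c), $G_\nu=W$ as soon as $\nu<\min_u q_u/(3\rho)$, so the number of steps is polynomial. If we stop with $\mathrm{mst}(G_\nu)\le240\rho$, we return $Z=W$ and $\nu=0$.

Otherwise $\ell=\mathrm{mst}(G_\nu)>240\rho$, while $G=G_{2\nu}$ has $\mathrm{mst}(G)\le240\rho$. Let $\xi$ be the numbers that come with $G_\nu$. Split $G_\nu$ into at most $2\ell/(240\rho)+1\le\ell/(80\rho)$ paths of length at most $240\rho$. Since $\xi(G_\nu)\ge\ell/2$, one of them, $P$, has $\xi(P)\ge40\rho$.

Put $Z_0=G\cup P\cup Y$, so that $c(Z_0\mid G)\le244\rho$. Let $Z$ be the set given by Lemma 1 for the root set $Z_0$ and the parameter $8\nu$. Then (b) is Lemma 1(c).

Write $\ell'=c(Z\mid Z_0)$. Lemma 1(b) for $Z$ and Lemma 1(c) for $G$ give

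$$4\nu\ell'\le q(Z\setminus Z_0)\le q(Z\setminus G)\le2\nu(\ell'+244\rho).$$

Hence $\ell'\le244\rho$, which proves (a). Finally, for $U\subseteq Z$, Lemma 1(a) gives

$$40\rho\le\xi(U)+\xi(Z\setminus U)\le\mathrm{mst}(U)+3\rho+q(Z\setminus U)/\nu,$$

which proves (c). ∎

> **Algorithm Patches**
>
> Start with $F=\emptyset$ and $\mu_0=\infty$. For $k=1,2,\dots$, while $F\ne V$:
>
> 1. For each $v\in V\setminus F$, put $\rho(v)=\min(1,d(v,F))/100$. By orienteering in $V\setminus F$, find a path $Y(v)$ from $v$ of length at most $\rho(v)$.
> 2. Let $v_k$ maximize $q(Y(v))/\rho(v)$. Put $\rho_k=\rho(v_k)$, $Y_k=Y(v_k)$ and $\mu_k=\min(\mu_{k-1},\,q(Y_k)/\rho_k)$.
> 3. Let $W_k$ be the set of sites of $V\setminus F$ within $3\rho_k$ of $v_k$. Apply Lemma 2 to obtain the patch $Z_k$ and the number $\nu_k$.
> 4. Add $Z_k$ to $F$.

Here $d(v,\emptyset)=\infty$. We identify a patch with its index, and call $\delta_k=100\rho_k\le1$ its *size*. If $\delta_k=1$, then $k$ is a *root*. Otherwise $v_k$ is at distance exactly $\delta_k$ from a site of an earlier patch, and we fix one such patch as the *parent* of $k$. The patches thus form a forest. By construction,

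$$\mu_1\ge\mu_2\ge\cdots>0,\qquad q(Y_k)\ge\mu_k\rho_k,\qquad d(v_l,Z_k)\ge100\rho_l\ \text{ for } k<l. \tag{2}$$

**Lemma 3.** *A path of length at most $1$ whose sites lie in patches $k,k+1,\dots$ has weight at most $4\mu_k$.*

*Proof.* Consider a step $k'\le k$ at which the maximum in line 2 equals $\mu_k$. No site of the path is in $F$ at that step. Take the first site $u$ of the path, together with all sites that follow it within path length $\rho(u)$. Their weight is at most $3q(Y(u))\le3\mu_k\rho(u)$. Remove them and repeat. The values $\rho(u)$ used, apart from the last, sum to at most $1$. The last is at most $1/100$. ∎

The next lemma says that no new patch appears close to $v_k$ until the level $\mu$ has fallen to about $\nu_k$.

**Lemma 4.** *If $k<l$ and $d(v_k,v_l)\le2\rho_k+2\rho_l$, then $\mu_l\le6600\,\nu_k$. In particular $\nu_k>0$.*

*Proof.* Write $\rho=\rho_k$. By (2), every $j>k$ satisfies $\rho_j\le d(v_j,v_k)/100$. Hence $d(v_l,v_k)<2.1\rho$.

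Call $j$ *inner* if $j>k$ and $d(v_j,v_k)\le2.5\rho$. An inner patch has a parent, and its path $Y_j$ lies in $W_k\setminus Z_k$. Starting from $l$, follow parents for as long as they are inner. Let $J$ be the resulting chain, and put $\sigma=\sum_{j\in J}\rho_j$ and $U=\bigcup_{j\in J}Y_j$. By (2), $q(U)\ge\mu_l\sigma$.

The last patch of the chain attaches to a site $z$ in a patch $p$ that is not inner. The center $v_j$ of a patch is within $100\rho_j+3\rho_{j'}$ of the center of its parent $j'$. So the path from $v_l$ through the centers of $J$ to $z$ has length at most $103\sigma$. If $p=k$, adding the paths $Y_j$ shows that $c(U\mid Z_k)\le104\sigma$.

Suppose that $p\ne k$. If $p<k$, then $d(z,v_k)\ge100\rho$. If $p>k$, then $d(z,v_k)\ge0.97\,d(v_p,v_k)>2.4\rho$. In both cases $103\sigma\ge d(v_l,z)\ge0.3\rho$. The edge $v_lv_k$ therefore has length at most $721\sigma$, and $c(U\mid Z_k)\le825\sigma$.

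In every case Lemma 2(b) gives $\mu_l\sigma\le8\nu_k\cdot825\sigma$. ∎

### 2.2 A Lower Bound for Every Family of Patches

An unknown team may be short of robots anywhere. We therefore need a lower bound for covering an arbitrary subfamily of the patches.

Embed the vertices of $H$ isometrically in a finite-dimensional space with the maximum norm. A *web* for $U\subseteq V$ is a finite union $\Omega$ of straight segments that contains $U$ and whose connected components all have diameter at least $1$. Its length is $|\Omega|$. Balls are closed and are taken in the ambient space.

The neighborhoods of patches may be deeply nested. Nevertheless, a web has to pay for the spanning trees of different patches separately, up to an error proportional to their radii.

**Lemma 5.** *For every family $X$ of patches and every web $\Omega$ for $U$,*

$$\sum_{k\in X}\mathrm{mst}(U\cap Z_k)\le3|\Omega|+36\sum_{k\in X}\rho_k.$$

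*Proof.* All indices in this proof belong to $X$. Let $B_k$ be the ball of radius $6\rho_k$ about $v_k$. Let $\Omega_k$ be the part of $\Omega\cap B_k$ that lies in no $B_l$ with $l>k$. The sets $\Omega_k$ are disjoint.

Fix $k$ with $U_k=U\cap Z_k\ne\emptyset$, and put $\phi_k(p)=d(p,U_k)$. Let $n_k(r)$ be the number of components of the graph on $U_k$ that joins sites at distance at most $r$. Since $U_k$ has diameter at most $6\rho_k$, Kruskal's algorithm gives

$$\mathrm{mst}(U_k)=\int_0^\infty(n_k(r)-1)\,dr\le3\int_0^{2\rho_k}n_k(3r)\,dr. \tag{3}$$

Fix $0<r<2\rho_k$, and let $C$ be a component counted by $n_k(3r)$. The web joins $C$ to a point at distance at least $1/2-6\rho_k>r$ from $C$. So it contains a point $p_C$ at distance exactly $r$ from $C$. Different components are more than $3r$ apart. Hence $\phi_k(p_C)=r$, and the points $p_C$ are more than $r$ apart. Each of them lies within $5\rho_k$ of $v_k$.

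If $p_C\notin\Omega_k$, let $l$ be the smallest index greater than $k$ with $p_C\in B_l$, and say that $k$ *charges* $l$. By (2), $100\rho_l\le r+6\rho_l$, so $B_l$ has diameter $12\rho_l<r/2<\rho_k$. Consequently $B_l$ contains no other point $p_{C'}$ for this $r$, and $B_l\subseteq B_k$. Thus

$$n_k(3r)\le\#\{p\in\Omega_k:\phi_k(p)=r\}+\#\{l\text{ charged by }k:\ r\in\phi_k(B_l)\}.$$

The function $\phi_k$ is 1-Lipschitz. So the integral of the right side over $r$ is at most $|\Omega_k|+\sum_l12\rho_l$, where $l$ runs over the patches charged by $k$.

No patch $l$ is charged by two patches $k<k'$. Otherwise the point for which $k$ charges $l$ would lie in $B_l\subseteq B_{k'}$ with $k<k'<l$, contrary to the choice of $l$. Summing (3) over $k$ completes the proof. ∎

For a site $u$ in a patch of $X$, define

$$\mu_X(u)=\min\{\mu_l:\ l\in X,\ d(u,v_l)\le1\}.$$

**Lemma 6.** *For every family $X$ of patches and every web $\Omega$ for $U$,*

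$$\sum_{k\in X}\rho_k\le4|\Omega|+6600\sum_{k\in X}\Pi_k,\qquad\text{where }\ \Pi_k=\sum_{u\in Z_k\setminus U}\frac{q_u}{\mu_X(u)}.$$

*Proof.* Call $k\in X$ *crowded* if some $l\in X$ with $l>k$ has $d(v_k,v_l)\le2\rho_k+2\rho_l$. Call it *free* otherwise.

The balls of radius $2\rho_k$ about the centers of the free patches are disjoint. If $Y_k$ meets $U$, then the web has length at least $\rho_k$ in the ball of $k$. If it does not, then $\Pi_k\ge q(Y_k)/\mu_k\ge\rho_k$. Hence

$$\sum_{\rm free}\rho_k\le|\Omega|+\sum_{\rm free}\Pi_k.$$

If $k$ is crowded because of $l$, then all of $Z_k$ is within distance $1$ of $v_l$. By Lemma 4, $\mu_X(u)\le6600\,\nu_k$ on $Z_k$. Lemma 2(c) now gives $37\rho_k\le\mathrm{mst}(U\cap Z_k)+6600\,\Pi_k$. We sum this inequality and apply Lemma 5 to the family of crowded patches. This yields

$$\sum_{\rm crowded}\rho_k\le3|\Omega|+6600\sum_{\rm crowded}\Pi_k.$$

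Adding the two bounds proves the lemma. ∎

### 2.3 From Patches to Districts

A *district* is a nonempty set of sites that can be ordered as a path of length at most $t=1$. We form districts so that nearby, earlier patches can pay for them.

**Lemma 7.** *In polynomial time one can partition $V$ into districts, divide the districts into batches, and give each batch a set of patches, its sponsors, such that*

- *(a) the number of districts in a batch is at most $225$ times the total size of its sponsors;*
- *(b) if $k$ sponsors the batch of $D$, then $q(D)\le4\mu_k$ and all of $D$ lies within distance $11$ of $v_k$;*
- *(c) each patch sponsors at most two batches.*

*Proof.* The *depth* of a patch is the total size of its proper ancestors. A *group* is a connected component of the patches with depth in $[2j,2j+2)$, for some integer $j\ge0$. The top patch of such a group has depth less than $2j+1$. We order patches by index, so every prefix of a group is a subtree.

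The *head* of a group is its shortest prefix of total size at least $1$, or the whole group if there is no such prefix. The *extension* $E$ of a group consists of the group and the heads of its child groups. The ancestors of an added patch within the group have total size greater than $1$. So the head of the group is also a prefix of $E$, and every prefix of $E$ is a subtree.

The patches of $E$ have depth less than $2j+4$. So the sizes along any downward path in $E$ sum to less than $5$. Every site of $E$ is therefore within $1.03\cdot5$ of the center of the top patch, and any two sites of $E$ are within distance $11$.

For $g\ge0$, let $E_g$ be the shortest prefix of $E$ of total size at least $3^g$, or all of $E$ if there is no such prefix. Thus $E_0$ is the head. Put $E_{-1}=\emptyset$. Each nonempty set $E_g\setminus E_{g-1}$ with $g\ge1$ gives one batch, sponsored by $E_{g-1}\setminus E_{g-2}$. The sponsors have total size at least $1$ if $g=1$, and at least $3^{g-1}-3^{g-2}-1$ if $g\ge2$. In both cases this is at least $3^{g-2}$.

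By Lemma 2(a), a patch $k$ and its link to its parent are spanned by edges of total length at most $9\delta_k$. So the sites of $E_g$ have a spanning tree of length at most $9(3^g+1)\le12\cdot3^g$. Hence the sites of $E_g\setminus E_{g-1}$ split into at most $25\cdot3^g$ districts. These districts form the batch, and (a) holds for it.

This places every patch other than a root in exactly one batch. Each root has size $1$. We split it into at most $16$ districts, which form a batch sponsored by the root itself.

The weight bound in (b) is Lemma 3. For (c), a root lies in one extension and any other patch lies in at most two. ∎

We can now prove the main theorem.

**Theorem 1.** *There is an absolute constant $\alpha$ with the following property. Given $H,V,q$ and $t$, one can partition $V$ in polynomial time into districts, each a path of length at most $t$, so that for every fractional cover of range $t$ there are numbers $z_{iD}\ge0$ satisfying*

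$$\sum_i z_{iD}=1,\qquad\sum_D z_{iD}\le\alpha N_i,\qquad\sum_D z_{iD}\,q(D)\le\alpha Q_i$$

*for all districts $D$ and robots $r_i$. Moreover, $z_{iD}=0$ unless all of $D$ lies within $13t$ of $o_i$.*

*Proof.* Take $t=1$, the districts of Lemma 7, and $\alpha=10^{10}$. Fix a fractional cover. For prices $a_i,b_i\ge0$, let $\gamma(D)$ be the minimum of $a_i+b_i\,q(D)$ over the robots with $o_i$ within distance $13$ of all of $D$. Such robots exist because the sites of $D$ are covered. By Farkas' lemma, it suffices to prove for all prices that

$$\sum_D\gamma(D)\le\alpha\sum_i(a_iN_i+b_iQ_i). \tag{4}$$

Put $\gamma_k=\min\{a_i+b_i\mu_k:\ d(o_i,v_k)\le2\}$. By Lemma 7(b), $\gamma(D)\le4\gamma_k$ whenever $k$ sponsors the batch of $D$. Lemma 7(a) and (c) then give

$$\sum_D\gamma(D)\le1800\sum_k\delta_k\gamma_k=180000\sum_k\rho_k\gamma_k. \tag{5}$$

Fix $\theta=2^j$ with $j\in\mathbb Z$, and let $X=\{k:\theta\le\gamma_k<2\theta\}$. Call a robot *dear* if $a_i\ge\theta/2$. Let $U$ be the set of sites $u$ with $\sum_{i\text{ dear}}x_{iu}\ge1/2$.

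We first build a web for $U$. Add a new vertex to $H$. For each dear robot, join the new vertex to $o_i$ by an edge of length $1$ and value $\max_u x_{iu}$. Give each old edge the value $\sum_{i\text{ dear}}y_{ie}$. By (1), every cut between a site of $U$ and the new vertex has value at least $1/2$. So some tree of length at most $4\sum_{i\text{ dear}}N_i$ joins $U$ to the new vertex. Delete that vertex, draw the remaining edges as segments, and attach a segment of length $1$ to each component. The result is a web $\Omega$ for $U$ with

$$|\Omega|\le4\sum_{i\text{ dear}}N_i.$$

Now let $u\in Z_k\setminus U$ with $k\in X$, and let $l\in X$ attain $\mu_X(u)$. Every robot with $x_{iu}>0$ starts within distance $2$ of $v_l$, so it satisfies $a_i+b_i\mu_l\ge\theta$. If it is not dear, then $b_i\ge\theta/(2\mu_l)$. The robots that are not dear cover at least half of $u$. Therefore

$$\frac{\theta\,q_u}{\mu_X(u)}\le4\sum_i b_iq_ux_{iu}.$$

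With these two bounds, Lemma 6 yields

$$\sum_{k\in X}\rho_k\gamma_k\le32\,\theta\sum_{i:\,a_i\ge\theta/2}N_i+52800\sum_{k\in X}\sum_{u\in Z_k}\sum_i b_iq_ux_{iu}.$$

We sum over $\theta$. The powers of two up to $2a_i$ sum to at most $4a_i$, and each patch occurs for at most one $\theta$. Hence

$$\sum_k\rho_k\gamma_k\le128\sum_i a_iN_i+52800\sum_i b_iQ_i.$$

Together with (5), this proves (4). ∎

## 3 Searching with Faulty Robots

### 3.1 Sites and Schedules

Fix a target time $T$. Cut every edge of positive difficulty at its middle. Cut each half further at the distances $2^jw_{\min}T$, $j=0,1,\dots$, from its original vertex. This gives polynomially many *pieces*.

The midpoint of each piece is a site, and its weight is the effort of the piece. Let $H$ be the network with all cut points and sites added as vertices.

The length of a piece is at most $w_{\min}T$, or at most its distance from the nearest original vertex. Consequently,

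$$\text{if } d(o_i,u)\le2w_iT,\ \text{ then the piece of } u \text{ has length at most } 2w_iT. \tag{6}$$

Let $\mathrm{LP}(T)$ be the system in nonnegative variables $x,y$ that consists of (1), the condition $x_{iu}=0$ for $d(o_i,u)>2w_iT$, and

$$\sum_i x_{iu}=f+1,\qquad x_{iu}\le1,\qquad\sum_e|e|\,y_{ie}\le w_iT,\qquad\sum_u q_ux_{iu}\le s_iT.$$

It can be solved in polynomial time, since (1) can be expressed by flows.

**Lemma 8.** *If $T\ge T_{\rm opt}$, then $\mathrm{LP}(T)$ is feasible.*

*Proof.* Take a correct schedule that finishes by time $T$. Let $x_{iu}$ be the fraction of the piece of $u$ that $r_i$ searches. On both halves of a piece, let $y_{ie}$ be the fraction of the piece that $r_i$ visits. On an edge of difficulty $0$, let $y_{ie}$ be the fraction of that edge that $r_i$ visits. The two load constraints hold.

If $x_{iu}>0$, the robot reaches an end of the piece along edges with $y_{ie}=1$, and both halves of the piece have $y_{ie}\ge x_{iu}$. This gives (1). A piece reached by $r_i$ has length at most $w_iT$, so $d(o_i,u)\le2w_iT$. Finally $\sum_i x_{iu}\ge f+1$, and we decrease $x$ to obtain equality. ∎

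Given districts of length at most $t$ and a number $T'$, consider the *assignment system*

$$0\le z_{iD}\le1,\qquad\sum_i z_{iD}=f+1,\qquad\sum_D z_{iD}\Big(\frac t{w_i}+\frac{q(D)}{s_i}\Big)\le T', \tag{7}$$

in which $z_{iD}=0$ unless all of $D$ lies within $16t$ of $o_i$.

**Lemma 9.** *Suppose that (7) is feasible and that the pieces of the districts have length at most $t$. In polynomial time one can find a schedule in which every point of these pieces is searched by $f+1$ different robots. Robot $r_i$ visits at most $2w_iT'/t+1$ districts and finishes by time $74T'+37t/w_i$.*

*Proof.* Take a vertex $z$ of the polytope (7). Its fractional entries form a bipartite graph between robots and districts. Each node carries one constraint, so no component has more edges than nodes. We can therefore orient the graph with all out-degrees at most $1$.

Put $z'_{iD}=0$ if $z_{iD}<1/2$ and the edge is directed out of $D$. Put $z'_{iD}=\min(1,2z_{iD})$ in all other cases. Robot $r_i$ then has at most $2\sum_D z_{iD}+1$ positive entries.

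We claim that $\sum_i z'_{iD}\ge f+1$. Let $j$ be the number of entries of $D$ that are at least $1/2$. Each becomes $1$, so we may assume that $j\le f$. The other entries that are kept sum to more than $f+1-j-1/2\ge(f+1-j)/2$, and they are doubled. This proves the claim.

Identify the pieces of $D$ with a circle of circumference $1$, in proportion to effort. Give the robots consecutive arcs of lengths $z'_{iD}\le1$. Every point then belongs to at least $f+1$ different robots.

The distance between two sites is at least half the sum of the lengths of their pieces. So the pieces of $D$ have total length at most $2t$, and a walk of length at most $5t$ traverses them all. A round trip from $o_i$ that includes this walk has length at most $37t$. Searching the arc along the way adds time at most $z'_{iD}q(D)/s_i$. Summing over the districts gives the stated bounds. ∎

### 3.2 Using Different Robots

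Theorem 1 may give one robot several of the $f+1$ searches of a district. The next lemma repairs this at a cost that does not depend on $f$.

**Lemma 10.** *Suppose that $\mathrm{LP}(T)$ is feasible. Let $t=2w_{\max}T$ and take the districts of Theorem 1. Then (7) is feasible for $T'=(16\alpha\omega+2\alpha+1)T$.*

*Proof.* Write $m=f+1$, and let $(x,y)$ solve $\mathrm{LP}(T)$. Its walking loads are at most $2$. Apply Theorem 1 to $(x/m,y/m)$ and multiply the result by $m$. We get numbers $\beta_{iD}\ge0$ with

$$\sum_i\beta_{iD}=m,\qquad\sum_D\beta_{iD}\le2\alpha,\qquad\sum_D\beta_{iD}\,q(D)\le\alpha s_iT.$$

These numbers may exceed $1$. Consider also $\varepsilon_{iD}=\sum_{u\in D}q_ux_{iu}/q(D)$. These satisfy

$$\varepsilon_{iD}\le1,\qquad\sum_i\varepsilon_{iD}=m,\qquad\sum_D\varepsilon_{iD}\,q(D)\le s_iT,$$

but $\sum_D\varepsilon_{iD}$ may be large. We combine the two assignments.

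For each robot $r_i$, list the districts by nonincreasing weight, and lay out consecutive intervals $I_{iD}$ of lengths $\varepsilon_{iD}$ starting at $0$. Cut $[0,\infty)$ into windows $J_0,J_1,\dots$ of length $4\alpha$. The robot keeps $\varepsilon'_{iD}=|I_{iD}\cap J_0|$. District $D$ is left with the deficit $\Delta_D=m-\sum_i\varepsilon'_{iD}$.

We pass the contents of each later window to the robots that serve the preceding window under $\beta$. Define

$$g_{DD'}=\frac1{4\alpha}\sum_i\sum_{l\ge1}|I_{iD}\cap J_l|\cdot|I_{iD'}\cap J_{l-1}|,\qquad p_{jD}=\frac1m\sum_{D'}g_{DD'}\,\beta_{jD'}.$$

A window that precedes a nonempty window is full. Hence $\sum_{D'}g_{DD'}=\Delta_D$, and so $\sum_j p_{jD}=\Delta_D$. Also $\sum_D g_{DD'}\le m$, and $g_{DD'}>0$ implies $q(D)\le q(D')$. It follows that

$$\sum_D p_{jD}\le2\alpha,\qquad\sum_D p_{jD}\,q(D)\le\alpha s_jT.$$

If $g_{DD'}>0$, both districts have a site within $t$ of a common starting vertex. So $p_{jD}>0$ implies that all of $D$ lies within $16t$ of $o_j$. Finally, $|I_{iD'}|\le1$ and $\sum_{D'}\beta_{jD'}\le2\alpha$ give $2p_{jD}\le\Delta_D/m\le1$.

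Put $z_{jD}=\min(1,\varepsilon'_{jD}+2p_{jD})$. Since $\min(1,a+b)\ge a+b-ab$ for $a,b\in[0,1]$,

$$\sum_j z_{jD}\ge(m-\Delta_D)+2\Delta_D-\frac{\Delta_D}m(m-\Delta_D)\ge m.$$

Moreover $\sum_D z_{jD}\le8\alpha$ and $\sum_D z_{jD}\,q(D)\le(2\alpha+1)s_jT$. As $t/w_j\le2\omega T$, decreasing $z$ until each district has sum exactly $m$ gives a solution of (7). ∎

> **Algorithm DistrictComb** (target time $T$)
>
> 1. Form the sites, and compute their districts for $t=2w_{\max}T$.
> 2. Find the least $T'$ for which (7) is feasible, if there is one.
> 3. Return the schedule of Lemma 9.

**Theorem 2.** *For all networks, starting vertices, speeds and values of $f$, the Network Beachcombers' Problem has a polynomial-time $O(\omega)$-approximation. The hidden constant is absolute.*

*If all walking speeds equal $w$, the districts depend only on the network and on $wT$. For every such team and every $f$ with $T_{\rm opt}\le T$, they admit a correct schedule that finishes by time $O(T)$ and in which each robot visits $O(1)$ districts.*

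*Proof.* Let $T\ge T_{\rm opt}$. By Lemma 8 and (6), every piece has length at most $t$. By Lemmas 9 and 10, DistrictComb returns a correct schedule with finishing time $O(\omega T)$. For $\omega=1$, each robot visits $O(1)$ districts, and line 1 uses only the network and $wT$.

The total effort divided by $\sum_i s_i$ is a lower bound on $T_{\rm opt}$. Letting every robot search the whole network gives an upper bound. We try the polynomially many values of $T$ obtained by doubling from the first bound until the second is reached, and return the best schedule. One of these values lies in $[T_{\rm opt},2T_{\rm opt}]$. ∎

## 4 Searching with Arbitrary Walking Speeds

Let $h\ge2$ be the least integer with $h^h>\omega$. For $\omega\ge16$ we have $h=O(\log\omega/\log\log\omega)$.

**Theorem 3.** *For $f=0$ and all networks, starting vertices and speeds, the Network Beachcombers' Problem has a polynomial-time $O(h)$-approximation. Indeed, whenever $\mathrm{LP}(T)$ is feasible, one can compute a correct schedule that finishes by time $O(hT)$.*

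*Proof.* Let $(x,y)$ solve $\mathrm{LP}(T)$. For $0\le j<h$, let *class $j$* consist of the robots with $h^j\le w_i/w_{\min}<h^{j+1}$. Assign each site $u$ to one class whose values $x_{iu}$ sum to at least $1/h$. Let $V_j$ be the set of sites assigned to class $j$.

Fix $j$ and put $t=2h^{j+1}w_{\min}T$. Every robot of the class satisfies $2w_iT\le t\le2hw_iT$. The numbers $\min(1,hx_{iu})$ and $hy_{ie}$, for the robots of the class, form a fractional cover of $V_j$ of range $t$. Its loads satisfy

$$N_i\le1+hw_iT/t,\qquad Q_i\le hs_iT.$$

Apply Theorem 1 to $V_j$. It shows that (7) is feasible for this class and these districts with $T'=4\alpha hT$. By (6), the pieces of $V_j$ have length at most $t$. So by Lemma 9 the class can search them in time $O(hT)$. All classes work at the same time.

The first assertion follows from Lemma 8 and the doubling search used for Theorem 2. ∎

No better dependence on $\omega$ can be proved by comparing with $\mathrm{LP}(T)$, even on trees.

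**Proposition 1.** *For every integer $K\ge2$ there is an instance on a tree, with $f=0$ and $\omega=(2K)^{K-1}$, for which $\mathrm{LP}(1)$ is feasible and $T_{\rm opt}\ge K/2$.*

*Proof.* Take the complete $K$-ary tree of height $K$. The edges from a vertex of height $j$ to its children have length $L_j=(2K)^j$. The edges at the leaves have difficulty $1$, and all others have difficulty $0$. At each vertex of height $j\ge1$, place a robot with $w=2L_j$ and $s=L_j$.

Let each robot set $x$ and $y$ to $1/K$ throughout its subtree. Every site lies below exactly $K$ robots. A subtree of height $j$ has radius at most $2L_j$, total length at most $2KL_j$, and effort $2K^{j+1}\le KL_j$. So $\mathrm{LP}(1)$ is feasible.

Consider a schedule that finishes before time $K/2$. A robot of height $j$ travels less than $KL_j=L_{j+1}/2$. Call a vertex *sealed* if no robot that starts outside its subtree visits it. The root is sealed.

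Let $v$ be a sealed vertex of height $j\ge1$. The robots that start below $v$ cannot reach $v$, and the robot at $v$ reaches fewer than $K$ children. So some child of $v$ is sealed. By induction some leaf is sealed, and that leaf is never visited. ∎

## 5 Conclusion and Open Problems

For robots with a common walking speed, one partition of a network serves every team within a constant factor, once the walking range $wT$ is fixed. Arbitrary starting positions, searching speeds, terrain and numbers of faults together cost only a constant in the approximation ratio.

We have not obtained a constant ratio for unbounded $\omega$. By Proposition 1, such a result would need a stronger lower bound than $\mathrm{LP}(T)$. We also do not know whether Theorem 3 extends to faulty robots, for which our ratio is linear in $\omega$. Further questions are to find a partition with a practical constant, and to treat terrain whose difficulty is revealed only while it is searched.

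## A Appendix

### A.1 Proof of Lemma 1

Contract $R$ to a root in the complete graph on $W$, and give each other point the penalty $\pi_u=q_u/\nu$. The prize-collecting algorithm of [3] runs in polynomial time. It returns a tree containing the root, whose vertices form a set $G\supseteq R$. It also returns numbers $\eta_S\ge0$ for nonempty $S\subseteq W\setminus R$, of which polynomially many are nonzero. Its analysis ([3]; see also [19, Section 14.1]) establishes the following.

1. For every edge $e$, the numbers $\eta_S$ of the sets $S$ that $e$ leaves sum to at most $|e|$.
2. For every $A\subseteq W\setminus R$ we have $\sum_{S\subseteq A}\eta_S\le\pi(A)$, with equality for $A=W\setminus G$.
3. The length of the tree plus $2\pi(W\setminus G)$ is at most $2\sum_S\eta_S$.

By property 2 and Hall's theorem, a flow computation distributes each $\eta_S$ among the points of $S$ so that each point $u$ receives a total $\xi_u\le\pi_u$. Put $\xi=0$ on $R$. By the equality in property 2, every $u\notin G$ receives exactly $\pi_u$, and all of it comes from sets disjoint from $G$.

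For (a), $\xi(U)$ is at most the sum of $\eta_S$ over the sets that meet $U$. Any edge set connecting $U$ to $R$ leaves each of these sets. So property 1 bounds the sum by $c(U\mid R)$.

For (b), property 3 gives $c(G\mid R)\le2\big(\xi(W)-\xi(W\setminus G)\big)=2\xi(G)$.

For (c), let $U\subseteq W\setminus G$. Then $q(U)/\nu=\xi(U)$ is at most the sum of $\eta_S$ over the sets that meet $U$ and avoid $G$. Any edge set connecting $U$ to $G$ leaves each of these sets. So property 1 bounds the sum by $c(U\mid G)$. ∎
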